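# The Odds of Koopman Learning Are Set by the Topology of the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In general, Koopman spectra cannot be learned from snapshots in a single limit, and coin flips cannot raise the probability of success above 1/2. We determine the best probability exactly and show that it depends on the topology of the state space. For continuous volume-preserving maps of a closed connected manifold of dimension at least two, it equals $1/(1+\rho)$, where $\rho$ measures how the periodic homeomorphisms accumulate. It is 1 precisely when the manifold has no finite symmetry, it is 1/2 on hyperbolic surfaces, and it is 0 whenever a circle acts effectively. We also prove that, for every computational problem and every number of limits, the best probability is 0 or the reciprocal of an integer. Every such value occurs for a Koopman problem. The known bound of 1/2 is attained on the disk, whereas for the known spectral problems on the interval and the torus the true value is 0.

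**Keywords** – Koopman operators, spectra, SCI hierarchy, randomized algorithms, transformation groups

The Koopman operator of a dynamical system is linear, and its spectrum is a standard target of data-driven methods. Colbrook, Mezić and Stepanenko [1] studied when this target can be reached. They used the Solvability Complexity Index (SCI) [2], which counts the successive limits that a computation needs. For continuous measure-preserving maps, two limits always suffice. On the disk one limit does not, and no randomized one-limit algorithm has worst-case success probability above 1/2. They proved the same bound for interval maps and for the eigenvalues of smooth torus maps. Later work has extended the SCI analysis to other spaces of observables [3, 4].

These results do not say whether 1/2 can be achieved, or whether the choice of the disk matters.

**Question:** *What is the best probability with which a Koopman spectrum can be learned in one limit, and which property of the state space determines it?*

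We answer this for volume-preserving maps of every compact connected smooth manifold of dimension at least two. The relevant property is the supply of finite symmetries of the manifold.

Our probabilistic tool has a predecessor in inductive inference. Pitt [5] proved that identifying a recursive function with probability above $1/(k+1)$ is equivalent to identifying it with a team of $k$ deterministic learners; see [6] for a recent list version. Brattka, Gherardi and Hölzl [7] derandomized computations with values in metric spaces above the threshold 1/2, and [1, Lemma A.16] amplifies probabilities above that threshold. We extend Pitt's equivalence to arbitrary metric spaces and any number of limits. The difficulty is that the outputs now converge without ever stabilizing.

**Example 1.1.** Some closed hyperbolic 3-manifolds have no homeomorphism of finite order except the identity. On these, the spectrum is the unit circle as soon as the map moves a point. One limit suffices, with no bound on the variation of the map. ■

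**Example 1.2.** On the closed disk, flip a coin. On heads, bet that the map is the identity or has infinite order. On tails, bet that it has finite order and learn that order from the boundary circle. This succeeds with probability at least 1/2, so the bound of [1] is sharp. ■

**Example 1.3.** On the sphere there is no boundary to read, and each rational rotation is a limit of rotations of larger order. An adversary can exploit this repeatedly, so no positive probability can be guaranteed. ■

### Summary of Main Results

Let $(\mathcal X,d_{\mathcal X})$ be a compact metric space with a probability measure $\omega$. A map $F:\mathcal X\to\mathcal X$ has Koopman operator $\mathcal K_Fg=g\circ F$ on $L^2(\mathcal X,\omega)$. We write $\mathrm{Sp}_{\rm ap}$ for the approximate point spectrum and $\mathrm{Sp}_{\rm pp}$ for the closure of the set of eigenvalues. Sets converge in the Hausdorff metric $d_{\rm H}$.

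We use the model of [1]. An algorithm may request $F(x)$, at any point $x$, to any accuracy $2^{-n}$. A randomized algorithm may also flip coins. The *odds* of learning a quantity $\Xi$ on a class $\Omega$ are

$$p(\Xi,\Omega)=\sup_{\{\Gamma_n\}}\ \inf_{F\in\Omega}\ \mathbb P\Big(\lim_{n\to\infty}\Gamma_n(F)=\Xi(F)\Big).$$

The supremum is over sequences of randomized algorithms, and the infimum includes all admissible measurement errors.

- **Theorem 2.1** gives a formula for the odds of learning the spectra of volume-preserving maps. It also identifies the manifolds on which one limit suffices.
- **Theorem 2.2** evaluates the formula for closed surfaces, closed orientable 3-manifolds and closed hyperbolic manifolds.
- **Theorem 2.3** shows that the odds of any problem lie in $\{1,\frac12,\frac13,\dots\}\cup\{0\}$.
- **Theorem 2.4** lowers two bounds of [1] from 1/2 to 0 and realizes each value $1/k$.

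## 2 Exact Barriers

### On which state spaces can we learn spectra?

Let $\mathcal X$ be a compact connected smooth Riemannian manifold, possibly with boundary, with $\dim\mathcal X\ge2$ and normalized volume $\omega$. Let $\Omega^{\rm mp}_{\mathcal X}$ be the class of continuous maps preserving $\omega$. Let $\mathcal H\subset\Omega^{\rm mp}_{\mathcal X}$ be the group of homeomorphisms in this class, with the uniform distance $d_\infty$.

The *order* $\operatorname{ord}F$ is the least $q\ge1$ with $F^q=\mathrm{id}$, or $\infty$ if there is none. Define

$$\mathcal P_0=\{F\in\mathcal H:1<\operatorname{ord}F<\infty\},$$

$$\mathcal P_{j+1}=\{F\in\mathcal P_j: F\text{ is a uniform limit of elements of }\mathcal P_j\text{ of order greater than }\operatorname{ord}F\}.$$

The *symmetry depth* $\rho(\mathcal X)$ is the least $j$ with $\mathcal P_j=\emptyset$, or $\infty$ if there is none. By the Oxtoby–Ulam theorem, it depends only on the homeomorphism type of $\mathcal X$. We call $\mathcal X$ *asymmetric* if the identity is its only homeomorphism of finite order.

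**Theorem 2.1.** *The odds of learning $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ are the same on $\Omega^{\rm mp}_{\mathcal X}$ and on $\mathcal H$. Their value is*

$$p(\mathcal X)=\begin{cases}1/2,&\text{if }\mathcal X\text{ is a surface with nonempty boundary},\\[2pt] \dfrac1{1+\rho(\mathcal X)},&\text{otherwise}.\end{cases}$$

*The problem has $\mathrm{SCI}=1$ if $\mathcal X$ is asymmetric and $\mathrm{SCI}=2$ otherwise.*

**Theorem 2.2.**

*(a) $\rho(\mathcal X)=0$ if and only if $\mathcal X$ is asymmetric.*

*(b) $\rho(\mathcal X)=\infty$ if the circle acts continuously and effectively on $\mathcal X$.*

*(c) $\rho(\mathcal X)\le1$ if the periodic homeomorphisms of $\mathcal X$ have bounded order, or if $\mathcal X$ is closed and aspherical and $\pi_1(\mathcal X)$ has trivial center.*

*(d) If $\mathcal X$ is a closed surface, a closed orientable 3-manifold, or a closed hyperbolic manifold, then*

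$$p(\mathcal X)=\begin{cases}1,&\text{if }\mathcal X\text{ is asymmetric},\\ 0,&\text{if }\mathcal X\text{ admits an effective circle action},\\ 1/2,&\text{otherwise}.\end{cases}$$

*A closed hyperbolic manifold of dimension at least three is asymmetric exactly when its isometry group is trivial.*

| State space | Limits needed | Odds in one limit |
|---|---|---|
| Closed hyperbolic, dimension $\ge3$, trivial isometry group | 1 | 1 |
| Any other closed hyperbolic manifold | 2 | 1/2 |
| Disk, or any surface with boundary | 2 | 1/2 |
| Sphere or torus of dimension $\ge2$; ball of dimension $\ge3$ | 2 | 0 |

The first row occurs in every dimension at least three [8].

**The dependence is global:** A manifold from the first row has odds 1. Its nontrivial finite regular covers have the same local geometry and odds 1/2. Its product with a circle has odds 0.

**A null set of sensors can matter:** If only interior points of the disk may be sampled, the odds fall from 1/2 to 0 (Remark B.8).

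**Scope:** The lower bounds concern one-step snapshots and coin flips. We make no claim about devices that return long trajectories or draw exact points from a continuous distribution. The upper bounds use general algorithms in the sense of [1], whose information is restricted but whose operations are not.

### Which probabilities can occur?

A *team* is a finite list of deterministic procedures such that, on every input, at least one converges to the correct answer. We need not know which one.

**Theorem 2.3.** *Fix a computational problem with values in a metric space, and a number $h\ge1$ of limits. If the smallest team using $h$ limits has $k$ members, then the best worst-case success probability of a randomized tower of height $h$ is $1/k$, and it is attained. If there is no team, the best probability is $0$.*

Thus an optimal randomized method rolls a fair die once and then proceeds deterministically. A worst-case probability above 1/2 yields a deterministic tower of the same height. In the notation of [1], this gives $\Delta_2^{\mathbb P}=\Delta_2^G$. It also extends the three-limit lower bound of [1, Theorem 2.4] to randomized towers.

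### Do Lipschitz bounds improve the odds?

Two classes in [1] have known Lipschitz constants. The class $\Omega_p$ consists of the smooth area-preserving diffeomorphisms $F$ of $(\mathbb R/2\pi\mathbb Z)^2$ with $\operatorname{Lip}(F^{\pm1})\le2$.

For $\delta>0$, the class $\Omega^\delta_{[0,1]}$ consists of the homeomorphisms of $[0,1]$ with $\operatorname{Lip}(F^{\pm1})\le1+\delta$ that map each $S_n=[c_n,c_{n+1})$ diffeomorphically onto $S_{n+1}$. Here $(c_n)_{n\in\mathbb Z}$ is a strictly increasing sequence, depending on $F$, with $c_{-n}=1-c_n$ and $c_n\to1$ as $n\to\infty$.

**Theorem 2.4.**

*(a) The odds of learning $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ on $\Omega^\delta_{[0,1]}$ are $0$. The same holds for the spectral radius.*

*(b) The odds of learning $\mathrm{Sp}_{\rm pp}(\mathcal K_F)$ on $\Omega_p$ are $0$.*

*(c) For translations of the $D$-torus, the odds of learning the number of independent frequencies (the rank of the group of eigenvalues) are $1/(D+1)$.*

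## 3 Discussion

The threshold 1/2 found in [1] is the first of the thresholds $\frac12,\frac13,\frac14,\dots$, and there are no others. Problems that need the same number of limits can therefore differ in difficulty, as the disk and the sphere show.

We have not determined whether a manifold can have $1<\rho<\infty$. By Theorem 2.1, this is equivalent to asking whether a value such as 1/3 occurs as $p(\mathcal X)$. Such a manifold would have nontrivial periodic homeomorphisms arbitrarily close to the identity but no effective circle action.

## 4 Methods

To replace coins by a team, we list the balls that eventually carry more than $1/(k+1)$ of the output distribution. At most $k$ of them are mutually separated. A tracking rule with $k$ registers then follows every point surrounded by arbitrarily small balls of this kind.

For *lower bounds*, we force the members of a team to commit to different answers, one after another. This adapts the locking sequences of Blum and Blum [9]. The geometric input is that small conjugates of a periodic map can imitate any nearby homeomorphism on finite data. This is a local version, for arbitrary periodic maps, of [1, Lemma B.8]. It rests on a point-moving argument in the style of Oxtoby and Ulam [10, 11].

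For *upper bounds*, one team member handles each layer $\mathcal P_j\setminus\mathcal P_{j+1}$. These layers are analogous to Hertling's levels of discontinuity [12].

# Appendix of Supplementary Material

## A Background

### A.1 Algorithms, towers and teams

A computational problem consists of a set $\Omega$ of inputs, a set $\Lambda$ of functions on $\Omega$, and a map $\Xi$ from $\Omega$ to a metric space $(\mathcal M,d)$. A *general algorithm* $\Gamma$ assigns to each input $A$ an output $\Gamma(A)$ and a finite set $\Lambda_\Gamma(A)\subset\Lambda$. Any input agreeing with $A$ on $\Lambda_\Gamma(A)$ must receive the same output and the same set. Running finitely many general algorithms, chosen adaptively, gives another general algorithm.

A *randomized algorithm* is a family of general algorithms $\Gamma^w$, indexed by finite binary words $w$, with outputs in $\mathcal M\cup\{?\}$. The output $?$ requests another coin flip. Any other output is unchanged when $w$ is extended. For each input, almost every coin sequence must have a prefix whose output is not $?$.

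A *randomized tower of height $h$* is a family $\Gamma_{n_h,\dots,n_1}$ of randomized algorithms sharing one coin sequence. For each input, the inner limits

$$Y_n(A)=\lim_{n_{h-1}\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n,n_{h-1},\dots,n_1}(A)$$

must exist almost surely. The tower succeeds when $Y_n(A)\to\Xi(A)$. For $h=1$ this is the notion in [1, Definition A.12].

A *team of height $h$* consists of finitely many such families that use no coins, at least one of which succeeds on each input. The SCI is the least height of a team with one member. It is 0 if $\Xi$ is itself a general algorithm.

### A.2 Snapshot data

A *record* of $F$ is a function $u:\mathcal X\times\mathbb N\to\mathcal X$ with $d_{\mathcal X}(u(x,n),F(x))\le2^{-n}$. The inputs of our dynamical problems are the records of maps in the given class, and algorithms read their entries. A record is *strict* if all these inequalities are strict.

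A *finite record* $\sigma$ is a function from a finite subset of $\mathcal X\times\mathbb N$ to $\mathcal X$. It is *compatible* with $F$ if it satisfies the strict inequalities. In that case it extends to a strict record of $F$, by using exact values elsewhere. Compatibility with $\sigma$ is an open condition on $F$ in the topology of pointwise convergence.

### A.3 Results from topology

**(T1)** (Newman [13]; see [14].) Let $N$ be a connected manifold without boundary, with a compatible metric. A periodic homeomorphism of $N$ that fixes a nonempty open set pointwise is the identity. There is also $\eta>0$ such that a periodic homeomorphism whose orbits all have diameter below $\eta$ is the identity.

It follows that the fixed set of a nontrivial periodic homeomorphism of $\mathcal X$ is nowhere dense in $\operatorname{int}\mathcal X$ and in $\partial\mathcal X$. For the boundary, suppose an open set $O\subset\partial\mathcal X$ is fixed pointwise. Attach $O\times[0,1)$ to $\operatorname{int}\mathcal X\cup O$, extend the map by the identity, and apply (T1).

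**(T2)** (Oxtoby–Ulam [10]; see [11].) Consider two Borel probability measures on $\mathcal X$ that are nonatomic, have full support and vanish on the boundary. Some homeomorphism of $\mathcal X$ carries one to the other.

**(T3)** (Borel; see [15].) A finite group acting effectively on a closed aspherical manifold with centerless fundamental group $\pi$ injects into $\operatorname{Out}(\pi)$.

**(T4)** (Kojima [16], with Perelman's geometrization theorem.) If a closed orientable 3-manifold has no effective circle action, then its finite groups of orientation-preserving diffeomorphisms have bounded order.

**(T5)** (Pardon [17].) A continuous action of a finite group on a smooth 3-manifold can be uniformly approximated by smooth actions.

## B Proofs of the Theorems

### B.1 From coins to teams

A *ball* is a pair $(c,r)\in\mathcal M\times(0,\infty)$. Two balls are *separated* if $d(c,c')>r+r'$. A *list* is a sequence of balls and blanks.

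The *tracking rule* has $k$ registers, initially empty. It reads a list in order and treats each ball $b$ as follows.

1. If $b$ is separated from all stored balls and a register is empty, store $b$ in the first empty register.
2. If exactly one stored ball is not separated from $b$, and its radius is at least twice that of $b$, overwrite it with $b$.

Otherwise nothing happens. The stored balls remain pairwise separated. Overwriting $(c,r)$ moves the center by at most $3r/2$ and at least halves the radius. Hence

$$\text{once a register holds }(c,r),\text{ all its later centers lie within }3r\text{ of }c.\tag{1}$$

**Lemma B.1.** *Suppose a list contains no $k+1$ pairwise separated balls. Let $z\in\mathcal M$, and suppose that for every $\eta>0$ some ball $(c,r)$ with $d(c,z)\le r<\eta$ occurs infinitely often. Then some register is overwritten infinitely often, and its centers converge to $z$.*

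*Proof.* Suppose not. After some step, no empty register is filled, and each register is either constant or overwritten infinitely often. In a register of the second kind the radii tend to 0. By (1), $d(c,z)$ converges there, and by assumption the limit is positive.

By separation, at most one constant register satisfies $d(c,z)\le r$. Call it exceptional. There is $\eta>0$ such that all other stored balls eventually satisfy $d(c,z)>r+\eta$.

Take a ball $b=(c_*,r_*)$ that occurs infinitely often, with $d(c_*,z)\le r_*<\eta/2$. If there is an exceptional ball, take $r_*$ at most half its radius. At late occurrences, $b$ is separated from every nonexceptional stored ball, because

$$d(c,c_*)>r+\eta-r_*>r+r_*.$$

If $b$ is separated from all stored balls, then fewer than $k$ registers are occupied and rule 1 applies. Otherwise rule 2 overwrites the exceptional register. Both are contradictions. □

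Say that $e:\Omega\to[0,1]$ has *height 0* if general algorithms compute it to every prescribed accuracy. Say that it has *height $j+1$* if it is a pointwise limit of functions of height $j$.

**Lemma B.2.** *If $e$ has height $j$ and $\eta>0$, there is a function $g$ with $|g-e|\le\eta$ that is a $j$-fold iterated limit of general algorithms. Their outputs lie in a finite set depending only on $j$ and $\eta$.*

*Proof.* For $j=0$, round to a grid. For the inductive step, write $e=\lim e_n$, and apply the hypothesis to obtain $g_n$ with $|g_n-e_n|\le\eta/4$. Put $g_1'=g_1$. For $n>1$, put $g'_n=g'_{n-1}$ if $|g_n-g'_{n-1}|\le3\eta/4$, and $g'_n=g_n$ otherwise.

On a fixed input, $|g_n-e|<\eta/3$ for all large $n$. From then on $g'_n$ changes at most once. Its limit $g$ satisfies $|g-e|\le\eta$, since $|g_n'-e_n|\le\eta$.

Finally, $g'_n$ is a function of $g_1,\dots,g_n$. Apply this function to their approximations, using common indices. Convergent sequences in finite sets are eventually constant, so all inner limits pass through the function. □

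*Proof of Theorem 2.3.* Given a team with $k$ members, choose one uniformly by rejection sampling and run it. This succeeds with probability at least $1/k$.

It remains to show that a randomized tower with success probability greater than $1/(k+1)$ on every input yields a team with $k$ members. Fix such a tower and an input $A$, and write $z=\Xi(A)$.

**Step 1: Candidates.** A *candidate* consists of a multi-index $\nu$ of the tower, a binary word $w$, an integer $N$, and rationals $r>0$ and $\theta\in(1/(k+1),1]$. Its center is $c=\Gamma^w_\nu(A)$. Define

$$e_n(A)=\mathbb E\,\varphi\big(d(Y_n(A),c)/r\big),\qquad \varphi(s)=\max\{0,\min\{1,2-2s\}\},$$

with $e_n(A)=0$ if $c$ is $?$.

If $Y_n$ is replaced by one of the algorithms of the tower, this expectation has height 0. Indeed, we can run all coin words of increasing length until the proportion returning $?$ is below the desired error. By dominated convergence, $e_n$ has height $h-1$.

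Apply Lemma B.2 and compare the result with the midpoint of $1/(k+1)$ and $\theta$. This gives bits $b_n(A)$, computed in $h-1$ limits, such that

$$e_n\ge\theta\ \Rightarrow\ b_n=1,\qquad e_n\le\tfrac1{k+1}\ \Rightarrow\ b_n=0.$$

The candidate is *valid* if $c\in\mathcal M$ and $b_n=1$ for all $n\ge N$. It is *$t$-valid* if $c\in\mathcal M$ and $b_n=1$ for $N\le n\le t$. For each candidate, the two notions agree when $t$ is large.

Fix an enumeration in which every candidate appears infinitely often. The *true list* has $(c,r)$ in the place of each valid candidate and blanks elsewhere. The *$t$-list* is defined in the same way using $t$-validity.

**Step 2: The true list satisfies Lemma B.1.** A valid candidate has $\mathbb P(d(Y_n,c)<r)>1/(k+1)$ for all large $n$. These events are disjoint for separated balls. So no $k+1$ balls in the list are pairwise separated.

Now fix a rational $r>0$. By Fatou's lemma, there are $N$ and a rational $\theta>1/(k+1)$ with $\mathbb P(d(Y_n,z)\le r/8)\ge\theta$ for all $n\ge N$. Since $Y_N$ is almost surely an output of the tower or an iterated limit of outputs, some $c=\Gamma^w_\nu(A)$ satisfies $d(c,z)\le r/4$. The resulting candidate has $e_n\ge\theta$ for $n\ge N$, so it is valid.

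**Step 3: The team.** At outer index $t$, member $\ell$ applies the tracking rule to the first $t$ entries of the $t$-list. It returns the center in register $\ell$, or a fixed point of $\mathcal M$ if that register is empty. This output depends on finitely many centers and bits. As in Lemma B.2, it is computed in $h-1$ limits.

Let $\ell$ be the register given by Lemma B.1 for the true list, and let $(c_i,r_i)$ be its content after $i$ entries. For fixed large $i$, the first $i$ entries of the $t$-list are correct once $t$ is large. By (1), the output of member $\ell$ is then within $3r_i+d(c_i,z)$ of $z$. This bound tends to 0 as $i\to\infty$. □

### B.2 Locking the members of a team

From now on, teams have height one. We denote their members by $\Gamma^1,\dots,\Gamma^k$.

**Lemma B.3.** *Fix a team for $\Xi$ on a class $\Omega$ of maps. Let $Z$ be a nonempty completely metrizable space, and let $z\mapsto F_z\in\Omega$ be continuous for pointwise convergence. Suppose $\Xi(F_z)=v$ for comeagerly many $z$. Let $\sigma$ be a finite record compatible with every $F_z$, and let $\epsilon>0$.*

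*Then there are a nonempty open set $U\subset Z$, a finite record $\tau\supset\sigma$ compatible with $F_z$ for all $z\in U$, and an index $\ell$ such that*

$$\limsup_{n\to\infty}d(\Gamma_n^\ell(u),v)\le\epsilon$$

*for every strict record $u\supset\tau$ of every $G\in\Omega$ in the pointwise closure of $\{F_z:z\in U\}$.*

*Proof.* Suppose not. Fix a complete metric on $Z$, and dense open sets $O_i$ on whose intersection $\Xi(F_z)=v$. Let $(\ell_i)$ take each value in $\{1,\dots,k\}$ infinitely often. Start with $U_0=Z$ and $\tau_0=\sigma$.

The conclusion fails for $(U_{i-1},\tau_{i-1},\ell_i)$. So there are a map $G$ in the corresponding closure, a strict record $u\supset\tau_{i-1}$ of $G$, and $n_i\ge i$ with $d(\Gamma^{\ell_i}_{n_i}(u),v)>\epsilon$. Form $\tau_i$ by adding to $\tau_{i-1}$ the entries read in this computation.

Since $\tau_i$ is compatible with $G$, it is compatible with $F_z$ for all $z$ in a nonempty open set $U'\subset U_{i-1}$. Choose a nonempty open set $U_i$ of diameter below $1/i$ whose closure lies in $U'\cap O_i$.

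Let $z_*\in\bigcap U_i$. Then $\Xi(F_{z_*})=v$, and $\bigcup\tau_i$ extends to a record $u_*$ of $F_{z_*}$. By the definition of a general algorithm, $d(\Gamma^{\ell_i}_{n_i}(u_*),v)>\epsilon$ for all $i$. Thus every member fails on $u_*$, a contradiction. □

**Corollary B.4.** *Let $w\mapsto F_w\in\Omega$ be pointwise continuous on a space $W$. Let $v_1,\dots,v_k$ be distinct. Let $\mathcal Z_1,\dots,\mathcal Z_k$ be nonempty collections of nonempty completely metrizable subspaces of $W$ such that:*

- *$\Xi(F_w)=v_j$ on a comeager subset of each member of $\mathcal Z_j$;*
- *for $j<k$, each nonempty relatively open subset of a member of $\mathcal Z_j$ contains a member of $\mathcal Z_{j+1}$.*

*Then every team has at least $k$ members.*

*Proof.* Take $\epsilon<\frac12\min_{i\ne j}d(v_i,v_j)$. Apply Lemma B.3 to a member of $\mathcal Z_1$ with $\sigma=\emptyset$, obtaining $(U_1,\tau_1,\ell_1)$. Apply it next to a member of $\mathcal Z_2$ inside $U_1$ with $\sigma=\tau_1$, and continue.

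Take $w\in U_k$ and a strict record of $F_w$ extending $\tau_k$. On this record, $\limsup_n d(\Gamma_n^{\ell_j},v_j)\le\epsilon$ for every $j$. So the $\ell_j$ are distinct. □

### B.3 Volume-preserving maps of manifolds

Let $\mathbb T_q$ be the set of $q$th roots of unity, and let $\mathbb T_\infty=\mathbb T$ be the unit circle. The next lemma is a standard tower argument.

**Lemma B.5.** *For $F\in\Omega^{\rm mp}_{\mathcal X}$, we have $\mathrm{Sp}_{\rm ap}(\mathcal K_F)=\mathbb T_{\operatorname{ord}F}$.*

*Proof.* The operator $\mathcal K_F$ is an isometry, and $F^q=\mathrm{id}$ implies $\mathcal K_F^q=I$. This gives the inclusion $\subset$.

If $F^jx\ne x$ for $1\le j<N$, then a small ball $B$ about $x$ has disjoint preimages $B,F^{-1}B,\dots,F^{-(N-1)}B$. For $\lambda\in\mathbb T$, the function $g=\sum_{j=0}^{N-1}\lambda^{-j}\chi_{F^{-j}B}$ satisfies

$$\|g\|^2=N\omega(B),\qquad(\mathcal K_F-\lambda)g=\lambda^{1-N}\chi_{F^{-N}B}-\lambda\chi_B.$$

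If $F$ has infinite order, any point moved by $F^{N!}$ will do, and the relative residual is at most $2/\sqrt N$. If $F$ has order $q$, then (T1) supplies such a point for $N=q$. The residual then vanishes when $\lambda^q=1$. □

The *strata* of $\mathcal X$ are its interior and its boundary. A point is *movable* if its stratum has dimension at least two. Only boundary points of surfaces are not movable.

Near a movable point, choose a chart in which $\omega$ is Lebesgue measure. To obtain one, replace the last coordinate by the integral of the density in that variable. A *twist* about $a$ rotates each sphere $|x-a|=s$ through an angle $\vartheta(s)$ in a fixed 2-plane, where $\vartheta$ is continuous and vanishes beyond a small radius. If $a\in\partial\mathcal X$, we use hemispheres and a plane parallel to the boundary. Twists belong to $\mathcal H$.

A twist through $\pi$ about their midpoint exchanges two nearby points of a stratum. Composing such twists, we can carry a movable point along any path in its stratum, with support in a given neighborhood of the path.

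**Lemma B.6.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Let $(a_i)_{i=1}^m$ and $(b_i)_{i=1}^m$ each be tuples of distinct movable points. Suppose $a_i$ and $b_i$ lie in the same stratum and $d_{\mathcal X}(a_i,b_i)<\delta$. Then some $H\in\mathcal H$ satisfies $H(a_i)=b_i$ for all $i$ and $d_\infty(H,\mathrm{id})<\epsilon$. If $\mathcal X$ is a surface, $H$ can be taken to fix $\partial\mathcal X$ pointwise.*

*Proof.* Choose $\delta$, independently of $m$, so that $a_i$ and $b_i$ are joined in their stratum by a smooth path $\gamma_i:[0,1]\to\mathcal X$ of speed less than $\epsilon/5$.

In the product of the strata, the configurations with a collision form finitely many submanifolds of codimension at least two. By transversality, we can perturb the paths so that $\gamma_1(t),\dots,\gamma_m(t)$ are distinct for each $t$. The perturbation preserves the endpoints and the speed bound. By compactness, the mutual distances are bounded below.

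For large $L$ and each $0\le l<L$, the balls of radius $\epsilon/(4L)$ about the points $\gamma_i(l/L)$ are therefore disjoint. Each contains its path for $l/L\le t\le(l+1)/L$. Twists inside these balls give $H_l\in\mathcal H$ carrying every $\gamma_i(l/L)$ to $\gamma_i((l+1)/L)$, with $d_\infty(H_l,\mathrm{id})\le\epsilon/(2L)$. Take $H=H_{L-1}\circ\cdots\circ H_0$. On a surface, all these twists are supported in the interior. □

**Lemma B.7.** *Let $F\in\mathcal P_0$.*

*(i) For every $\epsilon>0$ there is $\delta>0$ such that the pointwise closure of*

$$\{HFH^{-1}:H\in\mathcal H,\ d_\infty(H,\mathrm{id})<\epsilon\}$$

*contains every $G\in\mathcal H$ with $d_\infty(F,G)<\delta$. If $\mathcal X$ is a surface, we also require $G=F$ on $\partial\mathcal X$.*

*(ii) $F$ is a uniform limit of elements of $\mathcal H$ of infinite order that agree with $F$ on $\partial\mathcal X$.*

*Proof.* (i) Take $\delta$ from Lemma B.6, and let $x_1,\dots,x_m$ be distinct movable points. The fixed set of $F$ is nowhere dense in each stratum. So we can choose successively points $a_i$ arbitrarily near $x_i$, in the same stratum, such that the $2m$ points $a_i,F(a_i)$ are distinct. Choose also $y_i$ arbitrarily near $G(x_i)$, in the same stratum, such that the $2m$ points $x_i,y_i$ are distinct.

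For close enough choices, $d_{\mathcal X}(a_i,x_i)<\delta$ and $d_{\mathcal X}(F(a_i),y_i)<\delta$. Lemma B.6 gives $H$ with

$$H(a_i)=x_i,\qquad H(F(a_i))=y_i.$$

Hence $HFH^{-1}(x_i)=y_i$. On the boundary of a surface, $HFH^{-1}=F=G$.

(ii) Let $q=\operatorname{ord}F$. Choose a small interior ball $B$ such that $B,FB,\dots,F^{q-1}B$ are disjoint. Let $T$ be a nontrivial twist supported in $B$. By (T1), $T$ has infinite order. Since $(FT)^q=T$ on $B$, so does $FT$. Finally, $d_\infty(FT,F)\le\operatorname{diam}F(B)$. □

*Proof of Theorem 2.2(a)–(c).* Suppose a finite cyclic group or a circle acts effectively on $\mathcal X$. The average of $\omega$ over the group satisfies the hypotheses of (T2). So the action is conjugate to one that preserves $\omega$. This proves (a).

In the circle, each nontrivial torsion element is a limit of torsion elements of larger order. By induction, the conjugated action maps all of them into every $\mathcal P_j$. This proves (b).

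For (c), let $G_i\to F$ in $\mathcal P_0$ and let $q=\operatorname{ord}F$. Then $G_i^q\to\mathrm{id}$. If the orders are at most $Q$, the orbits of $G_i^q$ have diameter at most $Q\,d_\infty(G_i^q,\mathrm{id})$. So $G_i^q=\mathrm{id}$ for large $i$, by (T1) applied to the interior. In the aspherical case, $G_i^q$ is homotopic to the identity for large $i$, and (T3) gives the same conclusion. Thus $\operatorname{ord}G_i\le q$ for large $i$, and $\mathcal P_1=\emptyset$. □

*Proof of Theorem 2.1.* By Theorem 2.3, it suffices to find the least size of a team. We construct teams on $\Omega^{\rm mp}_{\mathcal X}$ and prove matching lower bounds on $\mathcal H$.

**Step 1: A team with $\rho+1$ members when $\rho<\infty$.** At stage $n$, partition $\mathcal X$ into finitely many sets of diameter at most $1/n$. Read $u(x,n)$ at one point $x$ of each set, and let $\widehat F_n$ be the resulting piecewise constant map. Since $F$ is uniformly continuous, $d_\infty(\widehat F_n,F)\to0$.

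The first member returns $\mathbb T$ if some sampled point satisfies $d_{\mathcal X}(u(x,n),x)>2^{-n}$, and $\{1\}$ otherwise. By Lemma B.5, it succeeds when $F$ has order 1 or $\infty$.

Every other $F$ lies in one of the nonempty layers $\mathcal L_j=\mathcal P_j\setminus\mathcal P_{j+1}$, with $0\le j<\rho$. The member assigned to $\mathcal L_j$ chooses, by a fixed rule, $G_n\in\mathcal L_j$ with

$$d_\infty(G_n,\widehat F_n)\le\inf_{G\in\mathcal L_j}d_\infty(G,\widehat F_n)+1/n,$$

and returns $\mathbb T_{\operatorname{ord}G_n}$.

If $F\in\mathcal L_j$, then $G_n\to F$. The conditions $G^a\ne\mathrm{id}$ are open, so eventually $\operatorname{ord}G_n\ge\operatorname{ord}F$. Strict inequality holds only finitely often, because $F\notin\mathcal P_{j+1}$. So this member succeeds.

**Step 2: The lower bound.** Suppose $\mathcal X$ is not a surface with boundary. Fix a team and an integer $1\le r\le\rho$. We show that the team has at least $r+1$ members.

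The distinct sets $\mathbb T_q$ converge to $\mathbb T$ as $q\to\infty$. So there are $\epsilon_q>0$ such that the closed Hausdorff balls of radius $\epsilon_q$ about $\mathbb T_q$ are disjoint and do not contain $\mathbb T$.

Put $V_0=\mathcal H$ and $\sigma_0=\emptyset$. For $j=1,\dots,r$, we construct an open set $V_j\subset V_{j-1}$, a finite record $\sigma_j\supset\sigma_{j-1}$ compatible with all of $V_j$, a map $F_j\in V_j\cap\mathcal P_{r-j}$, and an index $\ell_j$. The orders $q_j=\operatorname{ord}F_j$ will increase strictly, and

$$\limsup_{n\to\infty}d_{\rm H}(\Gamma_n^{\ell_j}(u),\mathbb T_{q_j})\le\epsilon_{q_j}\tag{2}$$

will hold for every strict record $u\supset\sigma_j$ of every $G\in V_j$.

Choose $F\in V_{j-1}\cap\mathcal P_{r-j}$, with order $q_j>q_{j-1}$ if $j>1$. For $j=1$ this is possible because $r\le\rho$. For $j>1$ it is possible because $F_{j-1}\in\mathcal P_{r-j+1}$.

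The topological group $\mathcal H$ is complete for the metric $d_\infty(H,H')+d_\infty(H^{-1},H'^{-1})$. Hence its nonempty open subset

$$Z=\{H\in\mathcal H:HFH^{-1}\in V_{j-1}\}$$

is completely metrizable. Apply Lemma B.3 to the family $H\mapsto HFH^{-1}$, with $v=\mathbb T_{q_j}$, $\sigma=\sigma_{j-1}$ and $\epsilon=\epsilon_{q_j}$. We obtain $U$, $\sigma_j$ and $\ell_j$.

Pick $H_0\in U$ and put $F_j=H_0FH_0^{-1}$. This lies in $\mathcal P_{r-j}$, which is invariant under conjugation. The set $U$ contains $HH_0$ for all $H$ near the identity. By Lemma B.7(i) applied to $F_j$, the pointwise closure of $\{HFH^{-1}:H\in U\}$ therefore contains a uniform neighborhood of $F_j$ in $\mathcal H$. Take a smaller open neighborhood $V_j\subset V_{j-1}$ of $F_j$ whose elements are all compatible with $\sigma_j$. Then (2) holds.

By Lemma B.7(ii), $V_r$ contains a map $G$ of infinite order. Take a strict record of $G$ extending $\sigma_r$. On it, (2) holds for every $j$. So $\ell_1,\dots,\ell_r$ are distinct, and none of these members converges to $\mathrm{Sp}_{\rm ap}(\mathcal K_G)=\mathbb T$. A further member is needed.

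**Step 3: Surfaces with boundary.** Every compact connected surface has a nontrivial involution, obtained by placing handles, crosscaps and holes symmetrically along the equator of a sphere. So $\rho\ge1$ by Theorem 2.2(a).

Run Step 2 with $r=1$. It gives (2) for the maps in $V_1$ that agree with $F_1$ on the boundary. Lemma B.7(ii) supplies such a map of infinite order. Thus two members are necessary.

For the upper bound, keep the first member from Step 1. Fix a dense sequence $(x_i)$ in $\partial\mathcal X$. The second member returns $\mathbb T_{q_n}$, where $q_n$ is the least order of a map $G\in\mathcal H$ with $d_{\mathcal X}(G(x_i),u(x_i,n))\le2^{-n}$ for all $i\le n$. If there is no such map, set $q_n=\infty$.

Suppose $F$ has finite order. Then $q_n\le\operatorname{ord}F$. If a value $q$ occurs infinitely often, there is a sequence of maps $G_s$ of order $q$ converging to $F$ at every $x_i$.

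This convergence is uniform on $\partial\mathcal X$. To see this, choose a finite set $S$ of the $x_i$, with at least three on each boundary circle, such that $F(S)$ cuts the boundary into short arcs. For large $s$, the points of $G_s(S)$ are close to those of $F(S)$ and have the same cyclic order. The map $G_s$ sends each arc of $\partial\mathcal X\setminus S$ to the corresponding short arc of $\partial\mathcal X\setminus G_s(S)$.

Consequently $F^q$ fixes the boundary pointwise, and $F^q=\mathrm{id}$ by (T1). Hence $q_n=\operatorname{ord}F$ for large $n$.

**Step 4: The SCI.** By Steps 1–3 and Theorem 2.2(a), a team with one member exists exactly when $\mathcal X$ is asymmetric. Two limits always suffice [1, Theorem 2.3]. The SCI is not 0, since any finite part of a strict record of the identity is compatible with a nontrivial twist. □

*Proof of Theorem 2.2(d).* By (a), (b) and Theorem 2.1, it suffices to show that $\rho\le1$ when there is no effective circle action.

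Closed hyperbolic manifolds are aspherical with centerless fundamental group, so (c) applies. The only closed surfaces that are not hyperbolic are the sphere, projective plane, torus and Klein bottle, and these have effective circle actions.

For a closed orientable 3-manifold, let $F$ have finite order. By (T5), the action of the cyclic group generated by $F^2$ has smooth approximations. Close approximations are effective and preserve orientation. So (T4) bounds the order of $F$, and (c) applies.

For a closed hyperbolic manifold of dimension at least three, Mostow rigidity identifies $\operatorname{Out}(\pi_1)$ with the finite isometry group. The last assertion now follows from (T3). □

**Remark B.8.** Suppose only interior points may be sampled. Then Lemma B.3 holds with pointwise convergence on the interior, and the proof of Lemma B.7(i) needs no boundary condition. Steps 1 and 2 give odds $1/(1+\rho)$ for surfaces with boundary as well. For the disk, this is 0.

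### B.4 Maps with known Lipschitz bounds

*Proof of Theorem 2.4.* In each case we apply Corollary B.4 and Theorem 2.3.

**Step 1: Interval maps.** Fix $k$, and choose $\beta_1<\dots<\beta_k$ close to a point of $(1/(1+\delta),1)$. For a sequence $w=(w_n)_{n\ge0}$ in these letters, put $t_n=\frac12w_0\cdots w_{n-1}$, $c_n=1-t_n$ and $c_{-n}=t_n$. Let $F_w$ map each $S_n$ affinely onto $S_{n+1}$. For $n\ge0$,

$$|S_n|=|S_{-n-1}|=t_n(1-w_n).$$

The slopes are 1, the numbers $w_n(1-w_{n+1})/(1-w_n)$, and their reciprocals. So $F_w\in\Omega^\delta_{[0,1]}$ if the letters are close enough together. A long prefix of $w$ determines $F_w$ outside small neighborhoods of the fixed endpoints. Hence $w\mapsto F_w$ is continuous.

A change of variables gives $\|\mathcal K_{F_w}^m\|^2=\sup_{n\in\mathbb Z}|S_n|/|S_{n+m}|$. The terms with $n<0$ are at most a constant times $t_0/t_m$. Therefore, with constants independent of $m$,

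$$\|\mathcal K_{F_w}^m\|^2\asymp\sup_{n\ge0}(w_n\cdots w_{n+m-1})^{-1}.$$

A member of $\mathcal Z_j$ is the set of sequences with a prescribed finite prefix followed by letters from $\{\beta_j,\dots,\beta_k\}$. Comeagerly many of these sequences contain arbitrarily long runs of $\beta_j$, and their spectral radius is $\beta_j^{-1/2}$. The nesting condition holds by extending the prefix.

Since $k$ is arbitrary, there is no team for the spectral radius. The radius equals $\max\{|\lambda|:\lambda\in\mathrm{Sp}_{\rm ap}\}$, which is continuous in the Hausdorff metric. So there is no team for $\mathrm{Sp}_{\rm ap}$ either.

**Step 2: Smooth torus maps.** Let $F(x,y)=(x,y+f(x))$ with $f$ real-valued and smooth. On functions $g(x)e^{iny}$, the operator $\mathcal K_F$ multiplies by $e^{inf(x)}$. Its eigenvalues are therefore 1 and the numbers $e^{inc}$, where $n\in\mathbb Z$ and $f^{-1}(c)$ has positive measure.

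Fix $k\ge2$ and disjoint closed arcs $I_1,\dots,I_k$ in the circle. For large integers $q_1<\dots<q_k$, there is a smooth $f_0$ with $|f_0'|\le1/2$ that equals $2\pi/q_a$ on $I_a$ and is strictly monotone on each complementary arc.

Divide $I_a$, up to a countable set, into disjoint open arcs $I_{a,i}$ with $i\ge1$. Let $\phi_{a,i}$ be a smooth function that is positive on $I_{a,i}$, zero elsewhere, and takes each positive value at most twice. Scale it so that $\|\phi_{a,i}\|_{C^i}\le2^{-i}$. For $w\in W=[0,1]^{\{1,\dots,k\}\times\mathbb N}$, set

$$f_w=f_0+\sum_{a,i}w_{a,i}\phi_{a,i}.$$

This function is smooth with $|f_w'|\le1$. The corresponding map $F_w$ lies in $\Omega_p$ and depends continuously on $w$.

For $0\le j\le k$, let $\mathcal Z_j$ consist of the nonempty relatively open subsets of the faces $\{w_{1,i_1}=\dots=w_{j,i_j}=0\}$. On a comeager subset of such a set, all other coordinates are positive. There

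$$\mathrm{Sp}_{\rm pp}(\mathcal K_{F_w})=\{1\}\cup\mathbb T_{q_1}\cup\dots\cup\mathbb T_{q_j}.$$

These $k+1$ sets are distinct. The nesting condition holds because a basic open set restricts only finitely many coordinates. Since $k$ is arbitrary, there is no team.

**Step 3: Translations.** Translation by $\gamma\in(\mathbb R/\mathbb Z)^D$ has eigenvalues $e^{2\pi i\,n\cdot\gamma}$, for $n\in\mathbb Z^D$. Their group has rank

$$\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{1,\gamma_1,\dots,\gamma_D\}-1\in\{0,\dots,D\}.$$

So $D+1$ constant algorithms form a team.

For $0\le j\le D$, let $\mathcal Z_j$ consist of the sets in which the first $j$ coordinates have fixed rational values and the others range over an open box. The rank is $D-j$ on a comeager subset of each. The nesting condition follows from the density of the rationals. So $D+1$ members are necessary. □
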